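# An inexact Newton–Kaczmarz regularization in Banach spaces with unbounded inner iteration: the exact growth condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** Margotti and Rieder proved that their inexact Newton–Kaczmarz method K-REGINN-IT regularizes systems of nonlinear ill-posed equations if the number of inner iterations is uniformly bounded. We allow up to $K_n$ inner iterations in the $n$-th Newton step, with $K_n$ nondecreasing. Let the penalty be $s$-convex, let the residual be taken to the power $r\ge s$, and put $\gamma=r-1+r/s$. We assume the tangential cone condition with any constant below one, suitable parameters, and differentiability of the penalty or of the data norms. Then the regularization property holds if $\sum_n(n^rK_n)^{-1/\gamma}=\infty$. If this series converges then, after finitely many $K_n$ are enlarged, the regularization property fails for a uniquely solvable linear system of two equations on a suitable uniformly smooth, $s$-convex space. The same series decides strong convergence for exact data.

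**Keywords:** Inexact Newton regularization in Banach spaces, iterated Tikhonov method, Kaczmarz iteration, discrepancy principle

**MSC 2020:** 65J20, 65J15

## 1 Introduction

Let $X$ and $Y_0,\dots,Y_{d-1}$ be real Banach spaces. Our subject is the stable solution, from noisy right-hand sides, of an ill-posed system

$$F_j(x)=y_j,\qquad j=0,\dots,d-1, \tag{1.1}$$

where $F_j\colon D(F)\subset X\to Y_j$.

The inexact Newton method REGINN of Rieder [18] has a Kaczmarz form [17] that treats one equation at a time. Step $n$ linearizes equation number $[n]:=n\bmod d$ at the current iterate. An inner iteration is applied to this linear problem until its residual has dropped by a factor $\mu<1$. Equations that already fit the data are skipped, as in Haltmeier, Leitão and Scherzer [4].

Margotti and Rieder [16] chose the iterated Tikhonov method of Jin and Stals [8] as inner iteration and named the result K-REGINN-IT. Their main theorem [16, Theorem 5.4] is the regularization property: as the noise vanishes, the outputs converge strongly, along subsequences, to solutions of (1.1). For $d>1$ it requires the inner iteration to be broken off after a fixed number $k_{\max}$ of steps, whether or not the tolerance $\mu$ has been met.

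Uniform bounds of this kind are customary for cyclic schemes. Jin [7] bounds the step sizes of a Landweber–Kaczmarz method. Leitão and Svaiter [13] prove weak convergence of their projective method and truncate its step sizes to obtain strong convergence. For a general treatment of K-REGINN see [14], and for nonsmooth convex penalties see [9, 10, 11, 15]. We know of no published result that determines how far the bound on the inner iteration can be relaxed.

We replace $k_{\max}$ by nondecreasing *caps* $K_n\in\mathbb N\cup\{\infty\}$. Let $s\ge2$ be the convexity power of the penalty and $r\ge s$ the power of the residual in the Tikhonov functional. The decisive condition is

$$\sum_{n=1}^\infty\frac1{\Phi(n)}=\infty,\qquad \Phi(n):=(n^rK_n)^{1/\gamma},\qquad \gamma:=r-1+\frac rs. \tag{1.2}$$

Under (1.2) and the assumptions of Sections 2 and 3, which cover the setting of [16], we prove the regularization property (Theorem 5.3). The cone constant may be any $\eta<1$, whereas [16] needs $\eta<2^{1-r}$.

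If (1.2) fails, then for every $d\ge2$ we construct a linear system on a uniformly smooth, $s$-convex space for which the outputs stay away from the unique solution as the noise vanishes (Theorem 6.1). The example may require finitely many caps to be enlarged. In particular, the theorem of [16] is false for $k_{\max}=\infty$ and $d>1$.

Caps of order $n^{r/s-1}(\log n)^\beta$, $\beta\ge0$, satisfy (1.2) exactly when $\beta\le\gamma$. On this scale the limit is $\log^2n$ for $r=s=2$, and $n\log^5n$ for $r=4$, $s=2$. Necessity refers to the class of all spaces in question. We do not claim it for a particular space such as $L^p$.

Section 2 collects the convex analysis we need. Section 3 defines the method and shows that it terminates. Exact data are treated in Section 4 and noisy data in Section 5. Section 6 contains the counterexample, which uses a renorming lemma proved in Appendix A.

## 2 Basic facts about convex penalties

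We write $a\lesssim b$ if $a\le Cb$ with a constant independent of the iteration indices, and $a\asymp b$ if also $b\lesssim a$. The duality mapping $J_r$ is the subdifferential of $\frac1r\|\cdot\|^r$. Every $v^*\in J_r(v)$ satisfies $\|v^*\|=\|v\|^{r-1}$ and $\langle v^*,v\rangle=\|v\|^r$. For the geometry of Banach spaces we refer to [3, 19, 21].

For a convex $\Theta\colon X\to(-\infty,\infty]$ and $\xi\in\partial\Theta(z)$, the Bregman distance is

$$\Delta_\xi(x,z):=\Theta(x)-\Theta(z)-\langle\xi,x-z\rangle .$$

If also $\xi'\in\partial\Theta(z')$ and $\Theta(x)<\infty$, then

$$\Delta_{\xi'}(x,z')-\Delta_\xi(x,z)=-\Delta_\xi(z',z)+\langle\xi'-\xi,z'-x\rangle. \tag{2.1}$$

**Assumption 2.1.** $X$ is reflexive, $\Theta$ is proper, convex and lower semicontinuous, and $2\le s\le r$. For each $R>0$ there is $c_R>0$ such that $\Delta_\xi(x,z)\ge c_R\|x-z\|^s$ whenever $\|x\|,\|z\|\le R$ and $\xi\in\partial\Theta(z)$.

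By convexity in the first argument, this implies

$$\Delta_\xi(x,z)\ge c_{R+1}\min\{\|x-z\|^s,\|x-z\|\}\qquad\text{for } x\in X,\ \|z\|\le R. \tag{2.2}$$

The next assumption is needed only for the stability argument in Section 5.

**Assumption 2.2.** Either $\Theta$ is finite and Fréchet differentiable on $X$, or $\|\cdot\|^r$ is Fréchet differentiable on every $Y_j$.

The derivative in question is then norm continuous, because the function is convex. Both assumptions hold for $\Theta=\frac1p\|\cdot\|^p$, $1<p\le s$, under [16, Assumptions 2.1 and 2.3]. In particular, they hold for this penalty if $X$ is uniformly smooth and $s$-convex, with arbitrary $Y_j$.

## 3 The K-REGINN-IT method with variable caps

Fix $x_0\in X$ and $\xi_0\in\partial\Theta(x_0)$.

**Assumption 3.1.** (a) System (1.1) has a solution $x^+$ with $\Theta(x^+)<\infty$. A closed bounded set $\mathcal B\subset D(F)$ contains $x^+$ and every $z$ such that $\Delta_\xi(x^+,z)\le\Delta_{\xi_0}(x^+,x_0)$ for some $\xi\in\partial\Theta(z)$.

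(b) The derivatives $F_j'\colon\mathcal B\to\mathcal L(X,Y_j)$ are continuous and bounded in norm by $M>0$.

(c) There is $0\le\eta<1$ such that, for all $j$ and $v,w\in\mathcal B$,
$$\|F_j(v)-F_j(w)-F_j'(w)(v-w)\|\le\eta\|F_j(v)-F_j(w)\|.$$

The tangential cone condition (c) gives

$$(1-\eta)\|F_j(v)-F_j(w)\|\le\|F_j'(w)(v-w)\|\le(1+\eta)\|F_j(v)-F_j(w)\|, \tag{3.1}$$

so each $F_j$ is Lipschitz on $\mathcal B$. Let $c_\Theta$ be the constant in (2.2) for a ball containing $\mathcal B$.

The data satisfy $\|y_j^\delta-y_j\|\le\delta_j$. Either all $\delta_j$ are positive or all are zero. We fix $\tau>0$, $\mu_0$ and $\mu$ with

$$\omega:=\eta+\frac{1+\eta}\tau<\mu_0<\mu<1, \tag{3.2}$$

which is possible for every $\eta<1$. We also fix $0<\alpha_{\min}\le\alpha_{\max}<\infty$ and nondecreasing caps $K_n\ge1$.

Given $(x_n,\xi_n)$, put $A_n:=F_{[n]}'(x_n)$ and $b_n:=y_{[n]}^\delta-F_{[n]}(x_n)$. The inner iteration starts at $(z_{n,0},\xi_{n,0}):=(x_n,\xi_n)$. With $\alpha_{n,k}\in[\alpha_{\min},\alpha_{\max}]$, let $z_{n,k+1}$ minimize

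$$z\mapsto\frac1r\|b_n-A_n(z-x_n)\|^r+\alpha_{n,k}\Delta_{\xi_{n,k}}(z,z_{n,k}). \tag{3.3}$$

A minimizer exists by (2.2) and reflexivity. Write $b_{n,k}:=b_n-A_n(z_{n,k}-x_n)$. By the optimality condition we can select

$$\xi_{n,k+1}\in\partial\Theta(z_{n,k+1})\cap\bigl(\xi_{n,k}+\alpha_{n,k}^{-1}A_n^*J_r(b_{n,k+1})\bigr). \tag{3.4}$$

The value of (3.3) at $z$ exceeds the minimum by at least $\alpha_{n,k}\Delta_{\xi_{n,k+1}}(z,z_{n,k+1})$, so the minimizer is unique. Comparison with $z=z_{n,k}$ shows $\|b_{n,k+1}\|\le\|b_{n,k}\|$.

**Algorithm 1 (K-REGINN-IT with caps $K_n$).** For $n=0,1,\dots$:

1. If $\|b_n\|\le\tau\delta_{[n]}$, put $k_n:=0$. The step is *skipped*.
2. Otherwise the step is *active*. Let $k_n$ be the first $k\ge1$ with $\|b_{n,k}\|<\mu\|b_n\|$ or $k=K_n$.
3. Put $(x_{n+1},\xi_{n+1}):=(z_{n,k_n},\xi_{n,k_n})$.

The output is the first iterate $x_N$ with $\|y_j^\delta-F_j(x_N)\|\le\tau\delta_j$ for all $j$. All later steps would be skipped, and we regard the sequence as constant from $N$ on.

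We analyze a larger class of sequences, defined so that the conditions on active steps survive passage to a limit. Put

$$\varrho(x):=\max_j\|y_j^\delta-F_j(x)\|,\qquad \varrho_n^*:=\min_{m\le n}\varrho(x_m).$$

**Definition 3.2.** A *run* is a sequence generated as in Algorithm 1, except that in an active step $k_n$ may be any positive integer such that

- (R1) $\|b_{n,k_n}\|\ge\mu_0\|b_n\|$;
- (R2) $\|b_{n,k_n}\|\le\mu\|b_n\|$ or $k_n\ge K_n$;
- (R3) $k_n\le K_n$ or $\|b_n\|\ge\varrho_n^*$.

For a run we set $E_n:=k_n\|b_n\|^r$ and $\lambda_n:=k_n\|b_n\|^{r-1}$.

**Theorem 3.3.** *Let Assumptions 2.1 and 3.1 and condition (3.2) hold.*

(a) *All inner and outer iterates of a run lie in $\mathcal B$. There is $c_1>0$ such that every solution $\hat x\in\mathcal B$ with $\Theta(\hat x)<\infty$ satisfies*
$$\Delta_{\xi_{n+1}}(\hat x,x_{n+1})\le\Delta_{\xi_n}(\hat x,x_n)-c_1E_n. \tag{3.5}$$
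*Hence $\sum_nE_n<\infty$, and $N<\infty$ for positive noise levels. Moreover,*
$$|\langle\xi_{n+1}-\xi_n,h\rangle|\lesssim\lambda_n\|A_nh\|\quad(h\in X),\qquad \|x_{n+1}-x_n\|\lesssim E_n^{1/s}, \tag{3.6}$$
*and in active steps*
$$\|b_n\|\lesssim E_n^{1/s}+(E_n/K_n)^{1/r}. \tag{3.7}$$

(b) *Put $\bar b:=M\operatorname{diam}(\mathcal B)/(1-\omega)$. If*
$$\alpha_{\min}\ge\alpha_*:=\frac{\bar b^{\,r-s}}{rc_\Theta}\max\Bigl\{\bar b,\frac M{\mu-\mu_0}\Bigr\}^s, \tag{3.8}$$
*then all inner loops of Algorithm 1 are finite, and the algorithm produces a run.*

*Proof.* We begin with the monotonicity computation of [16]. Suppose inductively that $\Delta_{\xi_n}(x^+,x_n)\le\Delta_{\xi_0}(x^+,x_0)$, and let step $n$ be active. The cone condition gives

$$\|b_n-A_n(\hat x-x_n)\|\le(1+\eta)\delta_{[n]}+\eta\|b_n\|\le\omega\|b_n\|.$$

In particular $\|b_n\|\le\bar b$. By (2.1) and (3.4),

$$\Delta_{\xi_{n,k+1}}(\hat x,z_{n,k+1})-\Delta_{\xi_{n,k}}(\hat x,z_{n,k})\le\alpha_{n,k}^{-1}\|b_{n,k+1}\|^{r-1}\bigl(\omega\|b_n\|-\|b_{n,k+1}\|\bigr).$$

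Put $c_1:=\mu_0^{r-1}(\mu_0-\omega)/\alpha_{\max}$. As long as $\|b_{n,k}\|\ge\mu_0\|b_n\|$, we obtain

$$\Delta_{\xi_{n,k}}(\hat x,z_{n,k})\le\Delta_{\xi_n}(\hat x,x_n)-c_1k\|b_n\|^r. \tag{3.9}$$

The choice $\hat x=x^+$ shows that these $z_{n,k}$ belong to $\mathcal B$.

(a) By (R1), inequality (3.9) holds up to $k=k_n$. This completes the induction and proves (3.5). An active step has $E_n\ge(\tau\min_j\delta_j)^r$, so for positive noise levels only finitely many steps are active.

The first estimate in (3.6) follows from (3.4). Since $\|A_n(x_{n+1}-x_n)\|\le2\|b_n\|$, it yields

$$2c_\Theta\|x_{n+1}-x_n\|^s\le\langle\xi_{n+1}-\xi_n,x_{n+1}-x_n\rangle\lesssim E_n.$$

The first alternative in (R2) implies $(1-\mu)\|b_n\|\le M\|x_{n+1}-x_n\|$. The second implies $\|b_n\|^r\le E_n/K_n$. This proves (3.7).

(b) Suppose that $\|b_{n,k}\|\ge\mu\|b_n\|$. Then $z_{n,k}\in\mathcal B$, and minimality in (3.3) gives

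$$\Delta_{\xi_{n,k}}(z_{n,k+1},z_{n,k})\le\frac{\|b_n\|^r}{r\alpha_*}\le c_\Theta\min\Bigl\{1,\frac{(\mu-\mu_0)\|b_n\|}M\Bigr\}^s.$$

By (2.2), $M\|z_{n,k+1}-z_{n,k}\|\le(\mu-\mu_0)\|b_n\|$, and so $\|b_{n,k+1}\|\ge\mu_0\|b_n\|$. Thus (3.9) holds throughout the inner loop. The loop is therefore finite and (R1) holds. Conditions (R2) and (R3) follow from the definition of $k_n$. □

**Remark 3.4.** The iterations considered in [16] are runs. Inequality (3.16) of that paper gives (R1) with $\mu_0=C_3\mu$, where $C_3$ is the constant defined there, and the condition imposed there on $\mu$ says $\mu_0>\omega$. Constant caps satisfy (1.2), because $r\le\gamma$. If $d=1$, the second alternative in (R3) always holds. A run for arbitrary caps is then also a run for $K_n\equiv1$, so the results below need no growth condition when $d=1$.

## 4 Convergence in the noise-free setting

In this section all $\delta_j$ vanish, so (3.7) also holds in skipped steps. Following Hanke, Neubauer and Scherzer [5], we compare the iterates with selected iterates of small residual. The new point is that their residuals can be made small relative to $1/\Lambda_z$, where $\Lambda_z:=\sum_{n<z}\lambda_n$.

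**Lemma 4.1.** *Assume the hypotheses of Theorem 3.3 and (1.2). If no iterate of a run with exact data solves (1.1), there are indices $z_l\to\infty$ such that $\varrho(x_{z_l})\to0$ and $\Lambda_{z_l}\varrho(x_{z_l})\to0$.*

*Proof.* Put

$$\mathcal E_i:=\sum_{2^i\le n<2^{i+1}}E_n,\qquad a_i:=\sum_{l=0}^i2^{(l-i)/r}\mathcal E_l.$$

Then $\mathcal E_i\le a_i$ and $\sum_ia_i<\infty$. If $2^i\ge d$, the interval $[2^i,2^{i+1})$ contains at least $2^i/(2d)$ disjoint blocks of $d$ consecutive indices. On one of them, starting at $z=z(i)$ say, the $E_n$ sum to at most $2d\,2^{-i}a_i$. Every equation is visited in this block. Lipschitz continuity, (3.6) and (3.7) give

$$\varrho(x_z)\lesssim\sum_{n=z}^{z+d-1}\bigl(\|b_n\|+\|x_{n+1}-x_n\|\bigr)\lesssim(2^{-i}a_i)^{1/s}+(2^{-i}a_i/K_z)^{1/r}. \tag{4.1}$$

In particular $\varrho_n^*\to0$.

Split $\Lambda_z=\Lambda_z'+\Lambda_z''$, where $\Lambda_z'$ collects the steps with $k_n\le K_n$. In these steps $\lambda_n\le K_z^{1/r}E_n^{1-1/r}$. Two applications of Hölder's inequality yield

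$$\Lambda_z'\le\lambda_0+K_z^{1/r}\sum_{l=0}^i2^{l/r}\mathcal E_l^{1-1/r}\le\lambda_0+C(2^iK_z)^{1/r}a_i^{1-1/r}.$$

Multiply by (4.1) and use $2^{i(1-r/s)}K_z\le\bigl(2^{-i}\Phi(2^{i+1})\bigr)^\gamma$. The result is

$$\Lambda_z'\varrho(x_z)\lesssim\bigl(2^{-i}\Phi(2^{i+1})a_i\bigr)^{\gamma/r}+a_i+\lambda_0\varrho(x_z).$$

Since $\Phi$ increases, (1.2) implies $\sum_i2^i/\Phi(2^{i+1})=\infty$. As $(a_i)$ is summable, $\liminf_i2^{-i}\Phi(2^{i+1})a_i=0$. Hence $\liminf_z\Lambda_z'\varrho_z^*=0$.

In the remaining steps (R3) gives $\lambda_n\le E_n/\varrho_n^*$. By dominated convergence,

$$\Lambda_z''\varrho_z^*\le\sum_{n<z}E_n\frac{\varrho_z^*}{\varrho_n^*}\longrightarrow0.$$

Thus $\Lambda_z\varrho_z^*\to0$ along a subsequence. Replace each of its indices $z$ by an index $z'\le z$ with $\varrho(x_{z'})=\varrho_z^*$. Then $\Lambda_{z'}\le\Lambda_z$, and $z'\to\infty$ because no $\varrho(x_n)$ is zero. □

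**Theorem 4.2.** *Let Assumptions 2.1 and 3.1 and conditions (3.2) and (1.2) hold. Every run with exact data converges strongly to a solution $\hat x\in\mathcal B$ of (1.1), and $\Delta_{\xi_n}(\hat x,x_n)\to0$.*

*Proof.* If some iterate is a solution, the run is constant from there on. Otherwise take $z_l$ from Lemma 4.1. By (3.1),

$$\|A_n(x_z-x^+)\|\le\|A_n(x_z-x_n)\|+\|A_n(x^+-x_n)\|\le(1+\eta)\bigl(2\|b_n\|+\varrho(x_z)\bigr).$$

The numbers $D_n:=\Delta_{\xi_n}(x^+,x_n)$ decrease to a limit $D_\infty$. For $m<z$, (2.1) and (3.6) give

$$\Delta_{\xi_m}(x_z,x_m)=D_m-D_z+\langle\xi_z-\xi_m,x_z-x^+\rangle\le\varepsilon_m+C\Lambda_z\varrho(x_z),$$

where $\varepsilon_m:=D_m-D_\infty+C\sum_{n\ge m}E_n\to0$. Therefore $\limsup_l\|x_{z_l}-x_m\|\le(\varepsilon_m/c_\Theta)^{1/s}$, and $(x_m)$ is a Cauchy sequence. Its limit $\hat x\in\mathcal B$ is a solution, because $\varrho(x_{z_l})\to0$. Lower semicontinuity of $\Theta$ gives $\Delta_{\xi_m}(\hat x,x_m)\le\varepsilon_m$. □

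## 5 Regularization property

We first show that one inner step is stable, and then that runs with vanishing noise accumulate at a run with exact data. A superscript $l$ marks quantities belonging to the $l$-th of a sequence of runs whose noise levels tend to zero. Assumptions 2.1, 2.2 and 3.1 and condition (3.2) are in force, and all caps are finite.

**Lemma 5.1.** *Let $k<k_n^l$ for all $l$. Suppose that $x_n^l$, $z_{n,k}^l$, $\xi_{n,k}^l$ and $\alpha_{n,k}^l$ converge in norm. Then $(z_{n,k+1}^l,\xi_{n,k+1}^l)$ converges in norm to the pair obtained from the limits by (3.3) and (3.4) with exact data.*

*Proof.* Denote the limits by dropping $l$. The graph of $\partial\Theta$ is closed, so $\xi_{n,k}\in\partial\Theta(z_{n,k})$. Also $A_n^l\to A_n$ and $b_n^l\to b_n$. The point $z_{n,k+1}^l\in\mathcal B$ minimizes $\Theta+\psi^l$, where

$$\psi^l(z):=\frac1{r\alpha_{n,k}^l}\|b_n^l-A_n^l(z-x_n^l)\|^r-\langle\xi_{n,k}^l,z\rangle.$$

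These functions converge to the corresponding $\psi$ uniformly on bounded sets. Hence

$$\Delta_{\xi_{n,k+1}}(z_{n,k+1}^l,z_{n,k+1})\le(\Theta+\psi)(z_{n,k+1}^l)-(\Theta+\psi)(z_{n,k+1})\longrightarrow0,$$

and $z_{n,k+1}^l\to z_{n,k+1}$. The dual variables converge by (3.4), since either $\Theta'$ or $J_r$ is continuous. □

**Lemma 5.2.** *There are a subsequence and a run $(x_n,\xi_n)$ with exact data such that $(x_n^l,\xi_n^l)\to(x_n,\xi_n)$ for every $n$ for which none of $x_0,\dots,x_{n-1}$ solves (1.1).*

*Proof.* We extract subsequences by induction on $n$ and take the diagonal. Suppose that the limits exist up to index $n$. If $x_n$ is a solution, continue the limit sequence as a constant. Otherwise $\varrho_n^{*,l}\to\varrho_n^*>0$, and there are two cases.

*Case 1: $b_n=0$.* For large $l$ the second alternative in (R3) fails, so $k_n^l\le K_n$. Then $\lambda_n^l\to0$ and $E_n^l\to0$. By (3.6), whose constants do not depend on the data, $(x_{n+1}^l,\xi_{n+1}^l)\to(x_n,\xi_n)$. This is a skipped step for exact data.

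*Case 2: $b_n\ne0$.* For large $l$ the step is active, and (3.5) bounds $k_n^l$. Pass to a subsequence along which $k_n^l$ is constant and all $\alpha_{n,k}^l$ converge. By Lemma 5.1 the inner iterates converge. Conditions (R1)–(R3) pass to the limit. □

We can now prove the first of our two main results.

**Theorem 5.3 (Regularization property).** *Let Assumptions 2.1, 2.2 and 3.1 and condition (3.2) hold, and let the nondecreasing caps satisfy (1.2). Consider runs with positive noise levels tending to zero, for instance those of Algorithm 1 under (3.8). Then every subsequence of the outputs $x_{N_l}^l$ has a further subsequence that converges strongly to a solution of (1.1) in $\mathcal B$. If $x^+$ is the only solution in $\mathcal B$, then $x_{N_l}^l\to x^+$.*

*Proof.* Condition (1.2) forces all caps to be finite. Apply Lemma 5.2 to the given subsequence, and let $\hat x$ be the limit of the exact run provided by Theorem 4.2. The noisy runs satisfy (3.5) and are constant after termination. So for every $n$,

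$$c_\Theta\|x_{N_l}^l-\hat x\|^s\le\Delta_{\xi_n^l}(\hat x,x_n^l).$$

For each $n$ covered by Lemma 5.2, the upper limit of the right-hand side is at most $\Delta_{\xi_n}(\hat x,x_n)$, because $\Theta$ is lower semicontinuous. The infimum of these numbers is zero. □

## 6 Necessity of the growth condition

Divergence for exact data would not by itself disprove the regularization property, since the discrepancy principle skips steps and thereby changes the trajectory. Our second main result covers both situations.

**Theorem 6.1.** *Let $2\le s\le r$, $d\ge2$, $\alpha>0$ and $0<1/\tau<\mu_0<\mu<1$. Let $(K_n)$ be nondecreasing and violate (1.2). Then there are a uniformly smooth, $s$-convex space $X$, bounded linear operators $F_j\colon X\to c_0$, a point $x_0\in X$ and $K_*\in\mathbb N$ with the following properties.*

*The system $F_jx=0$, $0\le j<d$, has only the solution $0$. Assumptions 2.1, 2.2 and 3.1 hold with $\Theta=\frac12\|\cdot\|^2$ and $\eta=0$, and $\alpha\ge\alpha_*$. For Algorithm 1 with $\alpha_{n,k}=\alpha$ and caps $\max\{K_n,K_*\}$:*

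(a) *with exact data, $x_n\rightharpoonup0$ but $\inf_n\|x_n\|>0$;*

(b) *there are data with noise levels $\delta_0=\dots=\delta_{d-1}\to0$ whose outputs are bounded away from $0$ in norm.*

If (1.2) fails then $K_n\to\infty$, so only finitely many caps are changed. For $K_n\equiv\infty$ none is changed.

We prescribe the iterates first and fit the norm and the operators to them, as in the interpolation approach to worst-case analysis [20]. The exact iterates turn slowly through an orthonormal sequence, a device known from counterexamples for projection methods [6, 12]. Noise diverts them onto a side branch, where they acquire a component that no later step can remove.

*Proof.* It suffices to treat $d=2$. Further equations $0=0$ are always skipped, and they only move the other steps to indices with larger caps.

We choose a large number $P\ge2$ and afterwards a large integer $i_0$. Implicit constants depend only on $r,s,\alpha,\tau,\mu_0,\mu$, and not on $P$ or $i_0$. The symbols $E_n$ and $\lambda_n$ are redefined in this proof.

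Let $H=H_1\oplus H_2$ be a Hilbert space with norm $|\cdot|$, and write $x=x^{(1)}+x^{(2)}$. An orthonormal basis of $H_1$ consists of vectors $e_i$ and $e_i''$. One of $H_2$ consists of vectors $e_i'$ and $\bar f_i$ together with *markers* $f_n$. The index ranges are those that occur below.

**(1) The trunk.** Put $\Gamma:=4(2P^{2r})^{1/\gamma}$, and let $L_i$ be the least integer $n\ge3^i$ with $\Phi(n)\ge\Gamma4^i$. These numbers are nondecreasing, and $L_i\le3^i+\#\{n:\Phi(n)<\Gamma4^i\}$. Hence

$$\sum_i4^{-i}L_i\le\sum_i\Bigl(\frac34\Bigr)^i+\frac{4\Gamma}3\sum_n\frac1{\Phi(n)}<\infty.$$

*Round* $m\ge0$ consists of the *long* step $3m$ and the *short* steps $3m+1$ and $3m+2$. Group the rounds into consecutive *stages* $i=i_0,i_0+1,\dots$, where stage $i$ has $L_i$ rounds and begins with round $m_i$. For $m=m_i+l$, $0\le l<L_i$, put

$$\epsilon_m:=4^{-i},\quad \sigma_m:=4^{-i/s},\quad h_m:=\frac1{L_{i-1}},\quad \hat u_m:=\cos\frac{\pi l}{2L_i}\,e_i+\sin\frac{\pi l}{2L_i}\,e_{i+1}.$$

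For large $i_0$,

$$\sum_m\epsilon_m\le\frac1{100},\qquad \epsilon_m\le h_m\le3\epsilon_m^{3/4},\qquad \frac{h_m}{\sigma_m}\le3\epsilon_m^{1/4}. \tag{6.1}$$

The intended numbers of inner iterations in round $m$ are

$$k_n:=\Bigl\lceil\epsilon_m\Bigl(\frac{P^2h_m}{\sigma_m\epsilon_m}\Bigr)^r\Bigr\rceil\quad\text{(long)},\qquad k_n:=\Bigl\lceil\epsilon_m\Bigl(\frac P{\sigma_m}\Bigr)^r\Bigr\rceil\quad\text{(short)}.$$

Both arguments are at least $P^r$, since $r\ge s$. In a stage $i>i_0$ we have $n\ge L_{i-1}$, and therefore

$$k_n\le2P^{2r}4^{i\gamma}L_{i-1}^{-r}\le K_{L_{i-1}}\le K_n. \tag{6.2}$$

Let $K_*$ be the largest $k_n$ in stage $i_0$.

For $k=k_n$ choose $\varsigma>0$ and $1=q_0>q_1>\dots>q_k>0$ with

$$q_{l-1}=q_l+\varsigma q_l^{r-1},\qquad q_{k-1}=\mu. \tag{6.3}$$

To find them, run the recursion backwards from $q_{k-1}=\mu$ and adjust $\varsigma$ by the intermediate value theorem. The ratios $q_l/q_{l-1}$ are nondecreasing, so $\mu_n:=q_k\in[\mu^2,\mu)$. Also $S_n:=\sum_{l=1}^kq_l^{r-1}\asymp k_n$.

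Put $\nu:=(1-\mu)^2/64$. For $n=3m+j$, $j\in\{0,1,2\}$, define $\beta_n,\lambda_n>0$ by

$$\lambda_n\beta_n=\nu^j\epsilon_m,\qquad \alpha\lambda_n=\beta_n^{r-1}S_n. \tag{6.4}$$

The number $\beta_n$ will be the initial residual of step $n$. We have

$$\beta_n\asymp\frac{\sigma_m\epsilon_m}{P^2h_m},\quad \lambda_n\asymp\frac{P^2h_m}{\sigma_m}\quad\text{(long)},\qquad \beta_n\asymp\frac{\sigma_m}P,\quad \lambda_n\asymp\frac{P\epsilon_m}{\sigma_m}\quad\text{(short)}. \tag{6.5}$$

**(2) The branches.** Put $n_i:=3m_i$. For large $P$ the long steps have the smallest $\beta_n$ in their stage, and $\beta_n\to0$. Hence the set $I$ of all $i>i_0$ with $\beta_{n_i}=\min_{n\le n_i+2}\beta_n$ is infinite.

For $i\in I$, *path $i$* follows the trunk up to index $n_i$. It continues with a *branch* of $4^{i-4}$ rounds, numbered from $m_i$ on. All of them have the parameters of round $m_i$, including $\hat u_m=e_i$, and count as stage $i$. So (6.2) holds for them. Where a formula refers to the round after the end of a branch, we give that round the same parameters and fresh markers.

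Put $\theta:=\frac14\min\{\mu^2,1/\tau\}$. For the first step of the branch only, replace $\beta_{n_i}$ and $\lambda_{n_i}$ by

$$\beta_i^*:=(1-\theta)^{-1/r}\beta_{n_i},\qquad \lambda_i^*:=(\beta_i^*)^{r-1}S_{n_i}/\alpha.$$

The noise level will be $\delta^{(i)}:=\theta\beta_i^*$. With $\beta_{n_i}$ denoting the trunk value,

$$\lambda_i^*(\beta_i^*-\delta^{(i)})=4^{-i},\qquad \beta_i^*-\delta^{(i)}<\beta_{n_i}<\beta_i^*. \tag{6.6}$$

Every step of path $i$ satisfies

$$\tau\delta^{(i)}<\beta_n,\qquad \delta^{(i)}\le\tfrac12\mu^2\beta_n. \tag{6.7}$$

The long steps of the branch with $n\ge n_i+9$ are called *loading steps*. Let $w_0:=0$. Put $w_{n+1}:=w_n+\lambda_n\delta^{(i)}/5$ in loading steps and $w_{n+1}:=w_n$ otherwise. The nonzero increments lie between $\theta4^{-i}/5$ and $4^{-i}/10$. At the end of each branch we therefore have

$$1\lesssim w_n\le1/100. \tag{6.8}$$

For every step $n=3m+j$ put

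$$E_n:=\nu^j\epsilon_m+(w_{n+1}-w_n)w_n,\qquad E_n':=\mu_n\nu^j\epsilon_m+(w_{n+1}-w_n)w_{n+1},$$

and $\chi_n:=\frac12(E_n-E_n')$. For large $i_0$,

$$\tfrac14(1-\mu)\nu^j\epsilon_m\le\chi_n\le\tfrac12\epsilon_m,\qquad\text{and}\qquad 4E_n^2\le\chi_n\chi_{n-1}\ \text{ in short steps}. \tag{6.9}$$

The trunk and the branches form a metric tree $\mathcal T$ whose unit edges are the steps. Step $n$ joins the vertices $n$ and $n+1$. Each vertex has its own marker $f_n$, with one exception: the two vertices with index $n_i+1$ behind a fork share their marker.

**(3) The prescribed iterates.** The following definitions are made along each path. They agree on common parts. Put

$$R_0:=1,\qquad R_{n+1}:=R_n-E_n-E_n',\qquad u_m:=(R_{3m}-100\epsilon_m)^{1/2}\hat u_m,\qquad u_{-1}:=u_0.$$

Round $m$ lowers $R_n$ by at most $3\epsilon_m$. Thus $0.9\le R_n\le1$ and $|u_{m\pm1}-u_m|\lesssim h_m$.

On the linear span of the $e_i$ define $Be_i:=4^{-i/s}e_i'$ and $B^\sharp e_i:=4^{i/s}e_i'$. For $m=\lfloor n/3\rfloor$ let

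$$x_n^\circ:=u_m+\sigma_mf_n\quad(m\text{ even}),\qquad x_n^\circ:=u_m+Bu_m+\sigma_mf_n\quad(m\text{ odd}).$$

Let $u_{\rm ev}$ and $u_{\rm od}$ be the members of $\{u_m,u_{m+1}\}$ with even and odd index, and put $\zeta_m:=u_{\rm ev}+B^\sharp(u_{\rm od}-u_{\rm ev})$. For any vertex $n'$ of $\mathcal T$, with $m'=\lfloor n'/3\rfloor$,

$$\langle\zeta_m,x_{n'}^\circ\rangle=\langle u_{\tilde m},u_{m'}\rangle,\qquad\text{where }\tilde m\in\{m,m+1\},\ \tilde m\equiv m'\pmod 2. \tag{6.10}$$

For $n\in\{3m+1,3m+2,3m+3\}$, $n\ge0$, define

$$\xi_n^\circ:=\zeta_m+\sum_{n'=\max\{3m,0\}}^{3m+4}\frac{G(n,n')-|u_{m'}|^2}{\sigma_{m'}}f_{n'},\qquad G(n,n'):=\begin{cases}R_{n'}+E_{n'-1}',&n<n',\\ R_{n'},&n=n',\\ R_{n'}-E_{n'},&n>n'.\end{cases}$$

The numerators in this sum are $O(\epsilon_{m'})$. Call a pair of vertices $(n,n')$ *linked* if the marker of $n'$ occurs in the sum for $\xi_n^\circ$. Linked vertices are at distance at most $4$ and satisfy $\langle\xi_n^\circ,x_{n'}^\circ\rangle=G(n,n')$. For all other pairs this inner product is given by (6.10).

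Extend $x^\circ$, $\xi^\circ$ and $w$ affinely to the edges. On the trunk put $x:=x^\circ$ and $\xi:=\xi^\circ$. At the point of branch $i$ with distance $t$ from the root put

$$x:=x^\circ+we_i''+a\,\sigma_{m_i}\bar f_i,\qquad \xi:=\xi^\circ+we_i''+a\,\frac{\vartheta_i}{\sigma_{m_i}}\bar f_i,$$

where $a:=\min\{1,t-n_i\}$ and $\vartheta_i:=(1-\mu_{n_i})\lambda_i^*\delta^{(i)}$. Note that $4^{-i}\lesssim\vartheta_i\le4^{-i}/3$. On the trunk we set $a:=0$.

Let $R^\circ:=\langle\xi^\circ,x^\circ\rangle$ and $R:=\langle\xi,x\rangle=R^\circ+w^2+a^2\vartheta_i$. On step $n$,

$$R^\circ(n+t)=R_n-2tE_n+2t^2\chi_n,\qquad 0\le t\le1. \tag{6.11}$$

This function decreases, and $0.9\le R\le1.1$. On the steps of round $m$ the definitions give

$$R^\circ-|u_{\tilde m}|^2\ge94\epsilon_{\tilde m}\ge20\epsilon_m\qquad\text{for }|\tilde m-m|\le1, \tag{6.12}$$

where $\epsilon_{-1}:=\epsilon_0$. With a dot for the derivative along an edge, they also give

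$$|\dot x^{(1)}|\lesssim h_m,\quad |x^{(2)}|+|\dot x^{(2)}|\lesssim\sigma_m,\quad |\xi-x^{(1)}|+|\dot\xi|\lesssim\frac{h_m}{\sigma_m},\quad |\dot R|\lesssim\epsilon_m. \tag{6.13}$$

On a short step $n$, the vector $\dot\xi$ is a combination of $f_n$ and $f_{n+1}$ only, and $|\dot\xi|\lesssim\epsilon_m/\sigma_m$.

**(4) The norm.** Put $\hat x:=x/\sqrt R$ and $\hat\xi:=\xi/\sqrt R$. With $\widetilde\Delta$ as in Appendix A, we claim that

$$\widetilde\Delta(\hat x(p'),\hat x(p))+|\hat\xi(p)-\hat\xi(p')|^4\lesssim1-\langle\hat\xi(p),\hat x(p')\rangle\qquad\text{for all }p,p'\in\mathcal T. \tag{6.14}$$

Let $p$ and $p'$ lie on steps of rounds $m$ and $m'$, at distances $t$ and $t'$ from the root and at distance $\rho$ from each other. A *corner* is a pair formed by an endpoint of the first step and an endpoint of the second.

*Case 1: $\rho>6$.* No corner is linked. Hence $\langle\xi^\circ(p),x^\circ(p')\rangle$ is a convex combination of inner products $\langle u,u'\rangle$ of the form (6.10). Take the largest of them. Add to $u$ and $u'$ the $e''$-components of $x(p)$ and $x(p')$, and divide by $\sqrt{R(p)}$ and $\sqrt{R(p')}$, respectively. Call the results $V$ and $V'$.

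The $\bar f$-components contribute at most $\epsilon_m$ to $\langle\hat\xi(p),\hat x(p')\rangle$. By (6.12),

$$\begin{aligned}1-\langle\hat\xi(p),\hat x(p')\rangle&\ge\tfrac12(1-|V|^2)+\tfrac12(1-|V'|^2)+\tfrac12|V-V'|^2-\epsilon_m\\&\ge8(\epsilon_m+\epsilon_{m'})+\tfrac12|V-V'|^2.\end{aligned}$$

We have $|V-\hat x^{(1)}(p)|\lesssim h_m$ and $|V-\hat\xi(p)|\lesssim\epsilon_m^{1/4}$, and likewise for $p'$. By (6.1), (6.13) and (A.1), the left-hand side of (6.14) is $\lesssim\epsilon_m+\epsilon_{m'}+|V-V'|^2$.

*Case 2: $\rho\le6$.* Here $\epsilon_m\asymp\epsilon_{m'}$. By (6.1), (6.13) and (A.1), the left-hand side of (6.14) is $\lesssim\epsilon_m\rho^2$. We need the matching lower bound for the right-hand side.

Let $\ell_n$ be the length of the part of $[n,n+1]$ lying between $t$ and $t'$. Put

$$D^\circ:=\tfrac12\bigl(R^\circ(p)+R^\circ(p')\bigr)-\langle\xi^\circ(p),x^\circ(p')\rangle,\qquad Q:=\sum_n\chi_n\ell_n^2-\sum_{n\text{ short}}E_n\ell_n\ell_{n-1}.$$

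The form $Q$ is well defined even if $p$ and $p'$ lie on different sides of a fork, because $E_n$ and $E_n'$ agree on both sides for $n<n_i+9$. By (6.9),

$$\tfrac12\sum_n\chi_n\ell_n^2\le Q\le\sum_n\chi_n\ell_n^2.$$

We show that $D^\circ\ge Q$. On a product of two steps, both are quadratic polynomials in $(t,t')$. By (6.11) they have the same coefficients of $t^2$ and of $t'^2$. Their difference is therefore affine in each variable, and it suffices to check the corners $(n,n')$.

At an unlinked corner, (6.12) gives $D^\circ\ge10(\epsilon_m+\epsilon_{m'})$. This exceeds $Q$, since $|n-n'|\le8$. At a linked corner with $n=n'$ both vanish. At a linked corner with $n>n'$, all steps $l$ with $n'<l<n$ are short, and

$$D^\circ=E_{n'}-\tfrac12(R_{n'}-R_n)=\sum_{l=n'}^{n-1}\chi_l-\sum_{l=n'+1}^{n-1}E_l=Q.$$

At a linked corner with $n<n'$,

$$D^\circ=\sum_{l=n}^{n'-1}(\chi_l+E_l')-E_{n'-1}'\ge\sum_{l=n}^{n'-1}\chi_l\ge Q.$$

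Thus $D^\circ\ge Q\gtrsim\epsilon_m|t-t'|^2$. Including the two additional coordinates, we get

$$\tfrac12\bigl(R(p)+R(p')\bigr)-\langle\xi(p),x(p')\rangle\gtrsim\epsilon_m\bigl(|t-t'|^2+|a(p)-a(p')|^2\bigr)\gtrsim\epsilon_m\rho^2.$$

For the last inequality, note that $\rho=|t-t'|$ on a common path, while $\rho\le|t-t'|+12|a(p)-a(p')|$ across a fork. Replacing the arithmetic mean of $R(p)$ and $R(p')$ by the geometric mean costs $O(\epsilon_m^2\rho^2)$. For large $i_0$ this proves (6.14).

The $H_1$-component of $\hat x$ has nonnegative coordinates and norm close to $1$. Both $\hat x$ and $\hat\xi$ are uniformly close to it when $i_0$ is large. So the remaining hypotheses of Lemma A.1 hold as well. Let $X$ be $H$ with the norm $\|\cdot\|$ provided by that lemma. By homogeneity,

$$J_2(x(p))=\xi(p),\qquad \|x(p)\|^2=R(p)\qquad\text{for all }p\in\mathcal T.$$

Let $x_0$ be the value of $x$ at the root, so that $\|x_0\|=1$.

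**(5) The operators and the data.** For each step $n$ of $\mathcal T$ put $g:=-\dot\xi/\lambda_n$ and $g^\circ:=-\dot\xi^\circ/\lambda_n$. In a loading step of branch $i$ we have $g=g^\circ-\frac15\delta^{(i)}e_i''$. The entries of $F_jx$, $j\in\{0,1\}$, are the inner products of $x$ with the following *rows*:

- the vector $g$ of every step with $n\equiv j\pmod 2$;
- the *companion* $g^\circ$ of every loading step with $n\equiv j\pmod 2$;
- a small nonzero multiple of each basis vector other than the $e_i''$.

Each basis vector occurs in $x(p)$ on only finitely many steps. We choose its multiple below $1/P$, and so small that the corresponding entry has modulus at most $\mu^2\beta_n$ on each of these steps.

By (6.5) and the bounds for $\dot\xi$, all rows have norm $O(1/P)$. Each basis vector is orthogonal to all but finitely many rows. Thus $F_j\colon X\to c_0$ is bounded, with $\|F_j\|\lesssim1/P$. The rows span a dense subspace, so $0$ is the only solution. Assumption 3.1 holds with $\mathcal B$ the closed unit ball. Since $c_\Theta\gtrsim1$, we have $\alpha_*\le\alpha$ for large $P$.

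The noisy data $y^{(i)}$ have the entry $-\delta^{(i)}$ in the row of the first step of branch $i$, and $+\delta^{(i)}$ in the companion rows of branch $i$. All other entries are zero.

Consider either the trunk with $y=0$, or path $i$ with $y=y^{(i)}$. In the first case read $\delta^{(i)}$ as $0$.

*Claim. Along step $n$, the entry of $F_{[n]}x(p)-y_{[n]}$ in the row $g$ of that step decreases affinely from $\beta_n$ to $\mu_n\beta_n$. No other entry has larger modulus.*

The definition of $G$ gives $\langle\dot\xi^\circ,x_n^\circ\rangle=-E_n$ and $\langle\dot\xi^\circ,x_{n+1}^\circ\rangle=-E_n'$. The $e''$-components cancel the $w$-terms in $E_n$ and $E_n'$. So the first assertion follows from (6.4), except on the first step of the branch. There (6.6) and the definition of $\vartheta_i$ show that $\langle g,x\rangle$ goes from $\beta_i^*-\delta^{(i)}$ to $\mu_n\beta_i^*-\delta^{(i)}$, and the data add $\delta^{(i)}$.

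If the step has a companion, its entry is smaller by an amount in $[0,\delta^{(i)}]$, and it is positive by (6.7). The rows of the third kind are dominated by their choice.

It remains to treat the rows of another step $n'\equiv n\pmod 2$, in round $m'$. Their entries differ from $\langle g^\circ,x^\circ(p)\rangle$ by at most $\delta^{(i)}\le\frac12\mu^2\beta_n$, where $g^\circ$ now belongs to step $n'$. Call the two steps *siblings* if they lie on different sides of a fork $n_l$ and have the same index, equal to $n_l$ or $n_l+1$. Suppose first that they are not siblings.

- If $n'$ is short, then $g^\circ$ involves only its own two markers. So $\langle g^\circ,x^\circ(p)\rangle=0$.
- If both steps are long, their rounds have the same parity. By (6.10), $\zeta_{m'}-\zeta_{m'-1}$ annihilates $x^\circ(p)$. The markers in $g^\circ$ have indices from $3m'-3$ to $3m'+4$ and do not include those of step $n$. Again the inner product vanishes.
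- If $n'$ is long and $n$ is short, (6.10) gives $\lambda_{n'}|\langle g^\circ,x^\circ(p)\rangle|\lesssim h_{m'}$. The inner product vanishes unless the stages differ by at most $3$. By (6.5) it is $O(\beta_n/P)$, hence at most $\frac12\mu^2\beta_n$ in modulus for large $P$.

For short siblings, the other entry goes from $\beta_n$ to $0$. For long siblings, the other entry is a constant multiple of the entry of step $n$. On the branch the factor is $\beta_{n_l}/\beta_l^*$. On the trunk it is $(\beta_l^*-\delta^{(l)})/\beta_{n_l}$, because the row of branch $l$ then carries no noise. Both factors lie in $(0,1)$ by (6.6). This proves the claim.

**(6) The runs.** Suppose that the algorithm has reached vertex $n$ of the path under consideration. By the claim and (6.7), step $n$ is active. With the numbers from (6.3), put $t_l:=n+(1-q_l)/(1-\mu_n)$. The residual norm at $x(t_l)$ is $\beta_nq_l$. Since $t_l-t_{l-1}=q_l^{r-1}/S_n$, the second identity in (6.4) gives

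$$\xi(t_l)-\xi(t_{l-1})=-\alpha^{-1}(\beta_nq_l)^{r-1}g.$$

By the claim, $(\beta_nq_l)^{r-1}g$ is a subgradient of $\frac1r\|F_{[n]}\cdot-y_{[n]}\|^r$ at $x(t_l)$. The last display is therefore the optimality condition for (3.3), and $z_{n,l}=x(t_l)$. The tolerance is first met at $l=k_n$, which does not exceed the cap. Hence the algorithm arrives at vertex $n+1$.

For exact data the algorithm follows the whole trunk. There $x_n\rightharpoonup0$ and $\|x_n\|^2=R_n\ge0.9$. This proves (a).

For the data $y^{(i)}$ it follows path $i$ to its end, where $\langle\xi,e_i''\rangle\gtrsim1$ by (6.8). We do not know the later iterates. By Theorem 3.3, however, the algorithm terminates, and all inner iterates $z$ satisfy $|z|\le4\|z\|\le4$.

At such a point, the entry of $F_jz-y_j^{(i)}$ in a loading row of branch $i$ exceeds the entry in its companion row by

$$\delta^{(i)}\bigl(1-\tfrac15\langle e_i'',z\rangle\bigr)>0.$$

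So the loading entry can have maximal modulus only if it is positive. An element of $J_r(y_j^{(i)}-F_jz)\subset\ell^1$ is supported on entries of maximal modulus and has the signs of $y_j^{(i)}-F_jz$ there. It is thus nonpositive in these loading rows. They are the only rows not orthogonal to $e_i''$, and their $e_i''$-component is negative.

By (3.4), no inner step can decrease $\langle\xi,e_i''\rangle$. The output therefore satisfies

$$\|x_N\|=\|\xi_N\|_{X^*}\ge\frac{\langle\xi_N,e_i''\rangle}{\|e_i''\|}\gtrsim1$$

for all $i\in I$, although $\delta^{(i)}\to0$. This proves (b). □

In this example $M$ can be made arbitrarily small while $\|x_0\|$ and the convexity constant of $X$ stay fixed. So $\alpha$ also exceeds the explicit lower bound in [16, Theorem 3.4] when $P$ is large.

**Corollary 6.2.** *Let $2\le s\le r$ and $d\ge2$, and let $(K_n)$ be nondecreasing. Consider Algorithm 1 with caps $\max\{K_n,K_*\}$, for all $K_*\in\mathbb N$ and for all problems and parameters satisfying Assumptions 2.1, 2.2, 3.1, (3.2) and (3.8). The following are equivalent:*

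1. *Condition (1.2) holds.*
2. *The algorithm always has the regularization property stated in Theorem 5.3.*
3. *The algorithm always converges strongly for exact data.*

*Proof.* Condition (1.2) is unchanged when $K_n$ is replaced by $\max\{K_n,K_*\}$. Apply Theorems 4.2, 5.3 and 6.1. □

## A A norm with prescribed duality mapping

Let $H=H_1\oplus H_2$ be a Hilbert space and $s\ge2$. The norm $|x|_s:=(|x^{(1)}|^s+|x^{(2)}|^s)^{1/s}$ is $s$-convex and $2$-smooth, since this space embeds isometrically into an $L^s$ space. Let $\mathcal J$ be the gradient of $\frac12|\cdot|_s^2$ and $\widetilde\Delta$ its Bregman distance.

By the inequalities of Xu and Roach [21], $\mathcal J$ is Lipschitz, and $\widetilde\Delta(z,x)\gtrsim|x-z|^s$ on bounded sets. As for every convex function with Lipschitz gradient, $|\mathcal Jx-\mathcal Jz|^2\lesssim\widetilde\Delta(z,x)$. Also $(|x|_s-|z|_s)^2\le2\widetilde\Delta(z,x)$.

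Since $\frac12|\cdot|_s^2$ is a concave function of $\frac1s|\cdot|_s^s$, the distance $\widetilde\Delta(z,x)$ is at most $|x|_s^{2-s}$ times the Bregman distance of $\frac1s|\cdot|_s^s$. For $|x|,|z|\le2$ and $|x|_s\ge\frac12$, Taylor's formula thus gives

$$\widetilde\Delta(z,x)\lesssim|x^{(1)}-z^{(1)}|^2+\bigl(|x^{(2)}|+|z^{(2)}|\bigr)^{s-2}|x^{(2)}-z^{(2)}|^2. \tag{A.1}$$

The next lemma is in the spirit of the convex extension theorems of Azagra, Le Gruyer and Mudarra [1, 2]. We need a norm that is both uniformly smooth and $s$-convex, and give a direct proof.

**Lemma A.1.** *Let $(x_p,\xi_p)$ be a family of pairs in $H$ with $|x_p|,|\xi_p|\le2$ and $\langle\xi_p,x_p\rangle=1$. Suppose that, for some $c_2>0$ and all $p,q$,*

$$-\tfrac14\le\langle\xi_p,x_q\rangle\le1-c_2\bigl(\widetilde\Delta(x_q,x_p)+|\xi_p-\xi_q|^4\bigr).$$

*Then $H$ has a uniformly smooth, $s$-convex norm with $\frac14|x|\le\|x\|\le C|x|$ and $J_2(x_p)=\xi_p$ for all $p$. The constant $C$ and the convexity constant depend only on $s$ and $c_2$.*

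*Proof.* For small $\kappa>0$ put $\zeta_p:=\xi_p-\kappa\mathcal Jx_p$ and $a_p:=(1-\kappa|x_p|_s^2)^{1/2}$. Write $D:=1-\langle\xi_p,x_q\rangle$. Then $|a_p-a_q|\lesssim\kappa\sqrt D$, and for small $\kappa$,

$$a_pa_q-\langle\zeta_p,x_q\rangle=D-\kappa\widetilde\Delta(x_q,x_p)-\tfrac12(a_p-a_q)^2\ge D/2.$$

Put $\bar x_p:=x_p/a_p$, $\bar\zeta_p:=\zeta_p/a_p$ and $t:=\langle\bar\zeta_p,\bar x_q\rangle$. After decreasing $\kappa$ we have

$$|\bar x_p|,|\bar\zeta_p|\le3,\qquad \langle\bar\zeta_p,\bar x_p\rangle=1,\qquad -\tfrac12\le t\le1-D/2,\qquad |\bar\zeta_p-\bar\zeta_q|\lesssim D^{1/4}.$$

Consequently

$$|\bar\zeta_p-t\bar\zeta_q|^4\lesssim1-t\le2(1-t^4). \tag{A.2}$$

For small $\kappa'>0$ define

$$\Psi_q(\zeta):=\langle\zeta,\bar x_q\rangle^4+\kappa'\bigl|\zeta-\langle\zeta,\bar x_q\rangle\bar\zeta_q\bigr|^4,\qquad \Psi:=\sup_q\Psi_q.$$

Then $|\zeta|^4\lesssim\Psi_q(\zeta)\le4^4|\zeta|^4$ uniformly in $q$, and $\Psi(\bar\zeta_p)=1$ by (A.2). Clarkson's inequality for the fourth power of a Hilbert norm gives

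$$\Psi_q\Bigl(\frac{\zeta+\zeta'}2\Bigr)+\Psi_q\Bigl(\frac{\zeta-\zeta'}2\Bigr)\le\frac{\Psi_q(\zeta)+\Psi_q(\zeta')}2.$$

The second term is $\gtrsim|\zeta-\zeta'|^4$. Taking the supremum over $q$ shows that $\Psi^{1/4}$ is a uniformly convex norm. Its dual norm $\phi$ is uniformly smooth and satisfies $\frac14|x|\le\phi(x)\lesssim|x|$.

Since $\langle\zeta,\bar x_p\rangle\le\Psi(\zeta)^{1/4}$, with equality at $\zeta=\bar\zeta_p$, we have $\phi(\bar x_p)=1$. Hence the gradient of $\frac12\phi^2$ at $x_p$ is $\zeta_p$.

Finally, set $\|x\|^2:=\kappa|x|_s^2+\phi(x)^2$. This norm is uniformly smooth, and $J_2(x_p)=\kappa\mathcal Jx_p+\zeta_p=\xi_p$. The Bregman distance of $\frac12\|\cdot\|^2$ is at least $\kappa\widetilde\Delta$, which gives the $s$-convexity. □
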